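\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,a4wide,amsthm,amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[british]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\domU}{\mathcal{D}^U}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}

\title{Regress-Later Monte Carlo at the accuracy of the basis:\\
sharp error bounds and sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many training points Regress-Later Monte Carlo needs in order to
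solve an $N$-period stochastic control problem as accurately as its $K$ basis
functions permit. For transition densities bounded by $R^2$, Balata and
Palczewski proved an error bound of order $R^N(\epsilon_K+\sqrt{K/M})$, where
$\epsilon_K$ is the projection error of the true value function and $M$ is the
number of points per date. In the same setting we obtain the error
$O(NR\epsilon_K)$, plus a term exponentially small in $M$, for the value and
for the policy, uniformly in the state. This requires
$R^2K\sqrt{\min(N,K)}$ points per date, up to logarithms, so the requirement
grows only polylogarithmically with a long horizon. The error is optimal for
any number of points. The full form of our bound also adapts to the uniform
approximation error, and for that form the sample size is optimal up to
logarithms when $K\le R^2$ and $\min(N,K)$ is not too small. The scheme solves
a non-convex problem. A second scheme reaches the same accuracy by one backward
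pass of convex programmes, with about $NR^2K$ points per date.
\end{abstract}

\section{Introduction}

In this paper we show that the sampling error of Regress-Later Monte Carlo can
be made exponentially small with a number of training points per date that
hardly depends on the horizon, and we determine the order of the error that
remains.

Let a Markov process with values in $\mathcal{D}\subseteq\mathbb{R}^d$ evolve
according to
\[
X_{n+1}=\varphi(n,X_n,\xi_n,u_n),\qquad n=0,\dots,N-1,
\]
where $\varphi$ is Borel, the noises $\xi_n$ are i.i.d., and the feedback
controls $u_n=u_n(X_n)$ take values in a compact set $\domU$. We wish to
maximise the expectation of $\sum_{s=n}^{N-1}f(s,X_s,u_s)+g(X_N)$ given
$X_n=x$. Writing $P_n^uh(x)=\E[h(X_{n+1})\mid X_n=x,u_n=u]$, the optimal value
$V_n(x)$ solves the dynamic programming equation
\begin{equation}\label{eq:dp}
V_N=g,\qquad V_n=T_nV_{n+1},\qquad
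T_nh(x):=\sup_{u\in\domU}\big\{f(n,x,u)+P_n^uh(x)\big\}.
\end{equation}

Regression Monte Carlo, as developed by Longstaff and Schwartz (2001) and
Tsitsiklis and Van Roy (2001), approximates \eqref{eq:dp} with basis functions
$\phi_1,\dots,\phi_K$. Its Regress Later variant (Glasserman and Yu, 2004)
chooses a basis for which $P_n^u\phi_k$ is known, so that $T_n$ can be
evaluated exactly on the span. Balata and Palczewski (2017) applied this idea
to controlled processes whose transition densities with respect to a measure
$\mu$ are at most $R^2$. For an orthonormal basis, a bound $\Gamma$ on the
value function and $M$ training points per date, their main theorem bounds the
root mean square error of value iteration at time $0$ by
\begin{equation}\label{eq:BP}
R\,\frac{R^N-1}{R-1}\Big(\epsilon_K+\Gamma\sqrt{K/M}\Big).
\end{equation}
Here $\epsilon_K$ is the largest $L^2(\mu)$ distance from a true value function
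$V_n$ to the span. Their bounds for the policies of value and performance
iteration carry factors of order $NR^N$ and $(3R)^N$.

Polynomial dependence on the horizon is known in neighbouring settings. Munos
and Szepesv\'ari (2008) and Belomestny and Schoenmakers (2022) obtain it with
$\epsilon_K$ replaced by a worst-case approximation error over all possible
iterates. The mesh methods of Rust (1997) and Belomestny, Schoenmakers and
Zorina (2024) evaluate the transition density itself. Shariff and Szepesv\'ari
(2020) approximate only the optimal value function, but need a set of states
whose features contain all others in their convex hull. Xie and Jiang (2021)
and Xi and Xie (2026) treat finite classes containing the optimal action-value
function, under density conditions. These works do not use exact conditional
expectations of a basis, and their sample sizes are polynomial in both the
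horizon and the inverse accuracy.

For a single regression on noiseless data much more is true. Beutner, Pelsser
and Schweizer (2013) showed that Regress Later can beat the usual Monte Carlo
rate. With points drawn according to the Christoffel function, about $K\log K$
of them give the best approximation up to a constant factor (Hampton and
Doostan, 2015; Cohen and Migliorati, 2017; see also Adcock, 2024). This does
not carry over to \eqref{eq:dp} directly. A constant factor lost at each date
is exponential in $N$, and iterated least squares can indeed amplify errors
geometrically (Tsitsiklis and Van Roy, 1996). We therefore change the fitting
step, while using the same kind of information about the control problem.

We make three contributions. Theorem \ref{th:main} replaces \eqref{eq:BP} by
\[
CNR\,\epsilon_K+2\Gamma e^{-cM/(R^2K)}
\qquad\text{as soon as}\qquad
M\ge CR^2K\sqrt{N\wedge K}\,\log^2(3NKR),
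\]
in the supremum norm, for the value and for the policy. The main new ingredient
is that an approximate solution of \eqref{eq:dp} can be reconstructed, to a
given resolution, from its values at a few dates. The set of approximate
solutions is consequently much smaller than its $NK$ parameters suggest.
Theorem \ref{th:convex} attains the same accuracy by convex programming, with
more points. Theorem \ref{th:lower} gives lower bounds for the error and for
the sample size, including the factor $\sqrt{N\wedge K}$.

Section \ref{s:assumptions} contains the assumptions and the probabilistic
tools. The algorithms and theorems are stated in Section \ref{s:RLMC}, and the
upper bounds are proved in Section \ref{s:proofs}. Two examples in Section
\ref{s:examples} establish the lower bounds. Section \ref{s:conclusions}
concludes.

\section{Assumptions and preliminary results}\label{s:assumptions}

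Throughout, $C$ and $c$ are positive absolute constants whose values may
change. We write $m(h)=\int h\,dm$ for a measure $m$, and put $J=N\wedge K$ and
$\ell=\log(3NKR)$.

\subsection{Assumptions}

Let $\mu$ be a probability measure on $\mathcal{D}$ and $\|\cdot\|$ the norm of
$L^2(\mu)$. The Borel functions $\phi_1,\dots,\phi_K$ are linearly independent
in $L^2(\mu)$, with Gram matrix $\mathcal{A}_K$ and span $\cH$. Adding one
function if necessary, we suppose that $\cH$ contains the constants.

\begin{assumption}\label{a:density}
For all $n,x,u$, the law of $X_{n+1}$ given $X_n=x$, $u_n=u$ has a density with
respect to $\mu$ that is bounded by a known constant $R^2$. In particular,
$R\ge1$.
\end{assumption}

\begin{assumption}\label{a:bounded}
The rewards are Borel, and $N\|f\|_\infty+\|g\|_\infty\le\Gamma$ for a known
$\Gamma<\infty$.
\end{assumption}

\begin{assumption}\label{a:max}
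The suprema over $u$ in the algorithms below are attained by measurable
selections.
\end{assumption}

\begin{remark}
The first two assumptions are those of Balata and Palczewski (2017). The third
serves the same purpose as their semi-continuity assumption. It can be dropped
by using $\varepsilon$-maximisers, which adds $N\varepsilon$ to the policy
error. The functions $T_nh$ are defined everywhere and are universally
measurable, and they depend only on the $\mu$-equivalence class of $h$.
\end{remark}

We measure the quality of the basis on the true value functions only:
\[
\epsilon_K=\max_{1\le n\le N}\min_{v\in\cH}\|V_n-v\|,\qquad
\epsilon_K^\infty=\max_{1\le n\le N}\min_{v\in\cH}\|V_n-v\|_\infty,\qquad
\Delta_K=\min\{R\epsilon_K,\epsilon_K^\infty\}.
\]

\subsection{Training points and random seminorms}

Let $\kappa=\pmb\phi^T\mathcal{A}_K^{-1}\pmb\phi$, so that $\mu(\kappa)=K$ and
$v^2\le\kappa\|v\|^2$ pointwise for $v\in\cH$. We mix $\mu$ with the
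Christoffel sampling measure:
\[
d\nu=\tfrac12(1+\kappa/K)\,d\mu,\qquad
\omega=\frac{d\mu}{d\nu}=\frac{2}{1+\kappa/K},\qquad \zeta=\sqrt{\omega/2}.
\]
Then
\begin{equation}\label{eq:zeta}
0<\zeta\le1,\qquad \zeta|v|\le\sqrt K\,\|v\|\quad\text{for all }v\in\cH.
\end{equation}
At each date $s=1,\dots,N$ we draw two layers of training points,
$(\bar X_s^i)_{i=1}^M$ and $(\tilde X_s^i)_{i=1}^M$, all independent with law
$\nu$. They define
\[
\|h\|_s^2=\frac1M\sum_{i=1}^M\omega(\bar X_s^i)h(\bar X_s^i)^2,\qquad
\mu_s(h)=\frac1M\sum_{i=1}^M\omega(\tilde X_s^i)h(\tilde X_s^i).
\]
Notice that $\|h\|_s\le\sqrt2\|h\|_\infty$. For a finite measure $m$ let
\[
[h]_m=\min_{t\ge0}\big\{t+R^2m\big((|h|-t)^+\big)\big\},
\qquad [h]_s:=[h]_{\mu_s}.
\]
For $m=\mu$ this is the formula of Rockafellar and Uryasev (2000) for the
conditional value-at-risk of $|h|$.

\subsection{Preliminary results}

\begin{lemma}[Bound on conditional expectation]\label{l:norm}
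The functional $[\,\cdot\,]_m$ is a seminorm, and
$[h]_m\le\min\{\|h\|_\infty,R\,m(h^2)^{1/2}\}$. For $h,h'\in L^2(\mu)$,
\[
|P_n^uh(x)|\le[h]_\mu,\qquad \|T_nh-T_nh'\|_\infty\le[h-h']_\mu .
\]
\end{lemma}
\begin{proof}
Homogeneity is clear, and subadditivity follows from
$(|h+h'|-t-t')^+\le(|h|-t)^++(|h'|-t')^+$. For the two upper bounds take
$t=\|h\|_\infty$, or use $(|h|-t)^+\le h^2/(4t)$ and optimise over $t$.
Assumption \ref{a:density} gives $P_n^u|h|\le t+R^2\mu((|h|-t)^+)$ for every
$t\ge0$, which implies the remaining claims.
\end{proof}

\begin{lemma}[Empirical Gram matrix]\label{l:gram}
The event
$\Omega=\{\|v\|\le\sqrt2\|v\|_s\text{ for all }v\in\cH\text{ and all }s\}$
has probability at least $1-NKe^{-M/(16K)}$.
\end{lemma}
\begin{proof}
We use the matrix Chernoff inequality (Tropp, 2012). If independent positive
semi-definite $K\times K$ matrices have norms at most $b$ and their sum has
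mean $Id$, then the smallest eigenvalue of the sum is below $1/2$ with
probability at most $Ke^{-1/(8b)}$. In an orthonormal basis of $\cH$, the
matrix of $\|\cdot\|_s^2$ is such a sum with $b=2K/M$.
\end{proof}

\begin{lemma}[Approximation error]\label{l:approx}
There are non-random $v_s^\circ\in\cH$ such that, with
\[
e_s=v_s^\circ-V_s,\qquad Y_s=[e_s]_\mu+[e_s]_s+\|e_s\|_s,\qquad
Y=\sum_{s=1}^NY_s,
\]
we have $(\E Y^2)^{1/2}\le4N\Delta_K$.
\end{lemma}
\begin{proof}
If $\Delta_K=\epsilon_K^\infty$, take best uniform approximations, for which
$Y_s\le(2+\sqrt2)\epsilon_K^\infty$. Otherwise take orthogonal projections.
Since $\E\mu_s(e_s^2)=\E\|e_s\|_s^2=\|e_s\|^2$, Lemma \ref{l:norm} gives
$(\E Y_s^2)^{1/2}\le3R\epsilon_K$. Now apply Minkowski's inequality.
\end{proof}

The last lemma bounds the mass of positive parts that the training points can
miss, summed over dates. Its proof applies the PAC-Bayesian margin argument
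(Langford and Shawe-Taylor, 2002; McAllester, 2003) at each dyadic level. We
write $\KL$ for relative entropy.

\begin{lemma}[Unobserved mass]\label{l:mass}
Let $I\subseteq\{1,\dots,N\}$, $0<a_0\le B$, $A,q,y>0$ and
$L=1+\log_2(B/a_0)$. Let $\cF$ be a non-random family of tuples of functions
$h=(h_s)_{s\in I}$ with $\zeta h_s\le B$. Suppose that for every $a\in[a_0,B]$
there are tuples $h^\vartheta$, jointly measurable in a parameter $\vartheta$
and the state, and a law $\pi$ for $\vartheta$, with the following property.
For each $h\in\cF$ some law $Q$ satisfies
\begin{equation}\label{eq:hyp}
\KL(Q\|\pi)\le A/a,\qquad
Q\big\{\vartheta:\zeta(x)|h_s^\vartheta(x)-h_s(x)|>a\big\}\le q
\quad\text{for all }s,x.
\end{equation}
Then, with probability at least $1-Le^{-y}$, all $h\in\cF$ satisfy
\[
\sum_{s\in I}\mu(h_s^+)\le24\sum_{s\in I}\mu_s(h_s^+)
+72\Big(|I|a_0+|I|Bq+\frac{AL+By}{M}\Big).
\]
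\end{lemma}
\begin{proof}
Let $\nu_s$ be the unweighted empirical measure of $(\tilde X_s^i)_i$. There
are at most $L$ levels $a=2^ja_0\le B$, $j\ge0$. Fix one and put
\[
\chi_s^\vartheta=\zeta\ind\{\zeta h_s^\vartheta>2a\},\qquad
Z_\vartheta=M\sum_{s\in I}\big(\tfrac12\nu(\chi_s^\vartheta)
-\nu_s(\chi_s^\vartheta)\big).
\]
As $e^{-z}\le1-z/2$ on $[0,1]$, independence gives $\E e^{Z_\vartheta}\le1$. By
Markov's inequality, $\int e^{Z_\vartheta}d\pi\le e^y$ with probability at
least $1-e^{-y}$. On this event the Donsker--Varadhan inequality gives
$\int Z_\vartheta\,dQ\le\KL(Q\|\pi)+y$ for every $Q$. For the law in
\eqref{eq:hyp},
\[
\zeta\ind\{\zeta h_s>3a\}-q\le\int\chi_s^\vartheta\,dQ
\le\zeta\ind\{\zeta h_s>a\}+q,
\]
and therefore
\begin{equation}\label{eq:level}
\sum_s\nu\big(\zeta\ind\{\zeta h_s>3a\}\big)
\le2\sum_s\nu_s\big(\zeta\ind\{\zeta h_s>a\}\big)+3|I|q+\frac{2(A/a+y)}M .
\end{equation}
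For real $z\le B$, sums over the levels satisfy
\[
z^+\le3a_0+6\sum_aa\ind\{z>3a\},\qquad \sum_aa\ind\{z>a\}\le2z^+,\qquad
\sum_aa\le2B.
\]
Multiply \eqref{eq:level} by $12a$ and sum over $a$. The claim follows because
$\mu(h_s^+)=2\nu(\zeta(\zeta h_s)^+)$ and
$\mu_s(h_s^+)=2\nu_s(\zeta(\zeta h_s)^+)$.
\end{proof}

\section{Regress Later Monte Carlo}\label{s:RLMC}

Each scheme in this section returns estimates $\hat V_n$ and feedback controls
$\hat u_n$. Let $\tilde V_n(x)$ be the true expected reward of these controls
from $X_n=x$, with the training points held fixed. We assess both outputs
through
\[
\Err=\max_{0\le n<N}\ \max\big\{\|\hat V_n-V_n\|_\infty,\
\|\tilde V_n-V_n\|_\infty\big\}.
\]
This dominates the $L^2(\mu)$ error in \eqref{eq:BP}.

\subsection{Residual minimisation}

For $\mathbf v=(v_1,\dots,v_N)\in\cH^N$ define the residuals of \eqref{eq:dp}
by
\[
\rho_N(\mathbf v)=v_N-g,\qquad
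\rho_s(\mathbf v)=v_s-T_sv_{s+1}\quad(s<N).
\]
In the Regress Later setting they can be computed exactly at any state.
Algorithm \ref{alg:res} fits all dates together by making them small.
Minimisation of Bellman residuals goes back to Schweitzer and Seidmann (1985).
Finite-sample analyses include Maillard et al.\ (2010) and Xie and Jiang
(2020), who emphasise that residuals propagate linearly in the horizon. What is
new here is the size of the sample on which they need to be checked.

\begin{algorithm}[ht]
\caption{Regress Later by residual minimisation}\label{alg:res}
\begin{algorithmic}[1]
\State Draw the $2M$ training points of each date from $\nu$.
\State Find a minimiser $\hat{\mathbf v}\in\cH^N$ of
$\mathcal{L}(\mathbf v)=\sum_{s=1}^N\big(\|\rho_s(\mathbf v)\|_s
+[\rho_s(\mathbf v)]_s\big)$. If there is none, set $\hat{\mathbf v}=0$.
\State For $n<N$, let $\hat u_n(x)$ attain the supremum in
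$T_n\hat v_{n+1}(x)$, and set
$\hat V_n=(T_n\hat v_{n+1}\wedge\Gamma)\vee(-\Gamma)$.
\end{algorithmic}
\end{algorithm}

The following theorem is our main result. It is proved in Section
\ref{s:proofs}.

\begin{theorem}\label{th:main}
There are absolute constants $C,c>0$ with the following property. Let
Assumptions \ref{a:density}--\ref{a:max} hold, let
\begin{equation}\label{eq:M}
M\ge CR^2K\sqrt{N\wedge K}\,\log^2(3NKR),
\end{equation}
and put $\delta=\exp(-cM/(R^2K))$. Then Algorithm \ref{alg:res} satisfies
\begin{equation}\label{eq:main}
\big(\E\,\Err^2\big)^{1/2}\le CN\Delta_K+2\Gamma\sqrt\delta,\qquad
\Prob\big(\Err>CtN\Delta_K\big)\le t^{-2}+\delta\quad\text{for all }t\ge1.
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{eq:M} involves neither $\Gamma$ nor the accuracy, and
$CR^2K^{3/2}\ell^2$ points suffice for every horizon. If $\epsilon_K=0$, the
value and the policy are exactly optimal with probability at least $1-\delta$.
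If $\epsilon_K=O(K^{-\alpha})$ and $N,R$ are fixed, the best choice of $K$ in
\eqref{eq:BP} gives the rate $M^{-\alpha/(2\alpha+1)}$. Theorem \ref{th:main}
gives $M^{-\alpha}$ up to logarithms.
\end{remark}

\subsection{Penalised value iteration}

The objective $\mathcal{L}$ is in general not convex, and we do not claim that
it can be minimised in polynomial time. Algorithm \ref{alg:pen} is a backward
recursion that avoids this difficulty. It estimates each conditional
expectation using the best element of $\cH$ that lies approximately below
$\hat V_{n+1}$. The deviation is charged through
\[
p_s(h)=24R^2\mu_s(h^+)+\frac1N\|h\|_s .
\]
Related ideas are the moment-matching weights of Broadie, Glasserman and Ha
(2000), the one-sided penalty of Desai, Farias and Moallemi (2012), and the use
of pessimism by Petrik and Subramanian (2014) to save a factor of the horizon
in state aggregation.

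\begin{algorithm}[ht]
\caption{Regress Later by penalised value iteration}\label{alg:pen}
\begin{algorithmic}[1]
\State Draw the $2M$ training points of each date from $\nu$, and set
$\hat V_N=g$.
\For{$n=N-1$ to $0$}
\State Define $\mathcal{C}_n(x,u)=\sup_{v\in\cH}
\big\{P_n^uv(x)-p_{n+1}(v-\hat V_{n+1})\big\}$.
\State Let $\hat u_n(x)$ maximise $f(n,x,u)+\mathcal{C}_n(x,u)$, and let
$\hat V_n(x)$ be the maximum truncated to $[-\Gamma,\Gamma]$.
\EndFor
\end{algorithmic}
\end{algorithm}

The recursion needs $\hat V_n$ only at the training points. For a finite
control set it thus consists of at most $2MN|\domU|$ second-order cone
programmes, each with $O(K+M)$ variables. A decision at a new state takes
$|\domU|$ more.

\begin{theorem}\label{th:convex}
Under Assumptions \ref{a:density}--\ref{a:max}, if $M\ge CNR^2K\ell^2$, then
Algorithm \ref{alg:pen} satisfies \eqref{eq:main} with
$\delta=\exp(-cM/(NR^2K))$.
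\end{theorem}

\begin{remark}[Choice of training measure]
The proofs use only \eqref{eq:zeta} and $\dim\cH\le K$. If $\kappa$ is bounded,
one may therefore sample from $\mu$ itself with $\omega=1$, replacing $K$ by
$\sup\kappa$ in the conditions on $M$ and in $\delta$. For locally affine
functions on equal cubes under the uniform measure, $\sup\kappa\le3K$.
\end{remark}

\subsection{Optimality}

\begin{definition}
An \emph{$M$-point scheme} is a possibly randomised procedure that knows
$N,R,\Gamma,\mu$ and the basis. It queries, adaptively and in any order, at
most $M$ states per date. A query at $(n,x)$ returns $f(n,x,u)$ and
$P_n^u\phi_k(x)$ for all $u$ and $k$, or $g(x)$ if $n=N$. The outputs
$\hat V_n(x)$ and $\hat u_n(x)$ may depend on the answers and on the same data
at $(n,x)$.
\end{definition}

Our two algorithms are $2M$-point schemes, and the value iteration of Balata
and Palczewski (2017) is an $M$-point scheme. Methods that also simulate paths,
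such as performance iteration, are not covered.

\begin{theorem}\label{th:lower}
Let $N,M\ge1$, $K\ge3$, $R^2\ge6$ and $\Delta>0$. In each case below there is a
finite family of problems satisfying Assumptions
\ref{a:density}--\ref{a:max}, with a common measure $\mu$ and a common basis of
at most $K$ functions, such that every $M$-point scheme obeys the stated
bounds. The maxima are over the family.
\begin{itemize}
\item[(a)] The problems have $R\epsilon_K\le\Delta$ and
$\epsilon_K^\infty\le\Delta$, and
\[
\max\E\|\hat V_0-V_0\|_\infty\ge N\Delta/2,\qquad
\max\E\|\tilde V_0-V_0\|_\infty\ge N\Delta/2.
\]
\item[(b)] Suppose that $K\le R^2$ and $M\ge R^2K$. The problems have
$\epsilon_K^\infty\le\Delta$ and $\Gamma=3N^{5/2}\Delta$, and
\[
\max\E\|\tilde V_0-V_0\|_\infty\ge cN\Delta\,
\frac{R^2K\sqrt{N\wedge K}}{M\log^{3/2}M}.
\]
\end{itemize}
\end{theorem}

By (a), neither $NR\epsilon_K$ nor $N\epsilon_K^\infty$ can be improved by more
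than a constant, however large $M$ is. By (b), when $K\le R^2$ a scheme with
$M\ge R^2K$ and expected error $O(N\Delta_K)$ needs
$M\log^{3/2}M\gtrsim R^2K\sqrt J$. Smaller values of $M$ are excluded by
applying (b) with $M=\lceil R^2K\rceil$, provided $J$ exceeds a large multiple
of $\log^3(RK)$. In this range \eqref{eq:M} is sharp up to logarithms, even
among adaptive schemes.

\section{Proofs}\label{s:proofs}

Both applications of Lemma \ref{l:mass} use the parameters
\begin{equation}\label{eq:par}
a_0=\frac1{600NR^2},\qquad B=5\sqrt K,\qquad q=\frac{a_0}B,\qquad
\tau^2=\frac{a^2}{8K\log(2/q)}\quad\text{at level }a.
\end{equation}
Then $L\le C\ell$ and $\log(2/q)\le C\ell$. Gaussian laws on $\cH$ refer to the
inner product of $L^2(\mu)$. If $z\sim\mathcal{N}(0,\tau^2Id)$ in $\cH$, then
$\zeta(x)z(x)$ is a centred Gaussian variable of variance at most $K\tau^2$, by
\eqref{eq:zeta}. Hence
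\begin{equation}\label{eq:gauss}
\Prob\big(\zeta(x)|z(x)|>a/2\big)\le q\qquad\text{for every }x.
\end{equation}

\subsection{Residual minimisation}

The core of the argument is a statement about non-expansive recursions:
residuals that are small on the training points are small under $\mu$.

\begin{proposition}\label{p:key}
Let $G_1,\dots,G_N$ be non-random maps from $L^2(\mu)$ to bounded universally
measurable functions, such that
\[
G_s0=0,\qquad \|G_sh-G_sh'\|_\infty\le[h-h']_\mu .
\]
For $\mathbf w\in\cH^N$ put $w_{N+1}=0$ and $\sigma_s=w_s-G_sw_{s+1}$. Assume
\eqref{eq:M}, let $\delta$ be as in Theorem \ref{th:main}, and fix $S>0$. With
probability at least $1-\delta$, every $\mathbf w\in\cH^N$ satisfies
\[
\sum_{s=1}^N\big(\|\sigma_s\|_s+[\sigma_s]_s\big)\le\frac S{48}
\quad\Longrightarrow\quad\sum_{s=1}^N[\sigma_s]_\mu\le S.
\]
\end{proposition}

\begin{proof}
Replacing $G_s$ by $S^{-1}G_s(S\,\cdot)$, we may take $S=1$. We condition on
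the first layers $(\bar X_s^i)$ and suppose that $\Omega$ occurs. Let
$\hat\Pi_s$ be the orthogonal projection onto $\cH$ for $\|\cdot\|_s$. It is
now non-random. Write $D_s=G_sw_{s+1}$ and $D_{N+1}=\sigma_{N+1}=0$, so that
$w_s=D_s+\sigma_s$ for all $s\le N+1$.

\emph{Step 1: a local family.} Fix $n\in\{1,\dots,N\}$ and let
$I=\{n,\dots,N\}$. Consider all $w_s\in\cH$ and $t_s\ge0$, $s\in I$, with
\begin{equation}\label{eq:local}
\sum_{s\ge n}\big(\|\sigma_s\|_s+t_s\big)\le1,\qquad
\sum_{s>n}[\sigma_s]_\mu\le1.
\end{equation}
The second sum omits the date $n$, which will permit an induction in Step 4.
Let $\cF_n$ be the family of the resulting tuples $h_s=|\sigma_s|-t_s$. Since
\[
\|D_s\|_\infty\le[w_{s+1}]_\mu\le[\sigma_{s+1}]_\mu+\|D_{s+1}\|_\infty,
\]
we have $\|D_s\|_\infty\le1$ for $s\in I$. Consequently
$\|w_s\|\le\sqrt2(1+\sqrt2)\le4$, and $\zeta h_s\le4\sqrt K+1\le B$.

\emph{Step 2: reconstruction from a few dates.} Fix $a\in[a_0,B]$ and put
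\[
b=\min\Big\{3,\frac a{18\sqrt J}\Big\},\qquad
\eta_s=\|\sigma_s\|_s+t_s+[\sigma_{s+1}]_\mu,\qquad
\Sigma_s=\sum_{j=s}^N\eta_j\le2 .
\]
Call $s\in I$ \emph{marked} if
$\lfloor\Sigma_s/b\rfloor>\lfloor\Sigma_{s+1}/b\rfloor$, where
$\Sigma_{N+1}=0$. The number of marked dates is at most
$\lfloor2/b\rfloor\le36\sqrt J/a$; it is zero when $b=3$. Along any run of
consecutive unmarked dates, the $\eta_s$ sum to less than $b$.

Fix a $(b/R)$-net of the ball of radius $4$ in $\cH$ with at most $(1+8R/b)^K$
elements, and a $b$-net of $[0,1]$ with at most $1+1/b$ elements. A superscript
$\sharp$ denotes a nearest net point. The \emph{code} of $(w_s,t_s)_{s\in I}$
is the list of $(s,w_s^\sharp,w_{s+1}^\sharp,t_s^\sharp)$ over the marked
dates. Because $\log(1+8R/b)\le C\ell$, the logarithm of the number of codes is
at most
\begin{equation}\label{eq:codes}
\lfloor2/b\rfloor\log\big(1+N(1+8R/b)^{2K+1}\big)\le CK\sqrt J\,\ell/a .
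\end{equation}
From the code alone we define, backwards from $\bar D_{N+1}=0$,
\[
(\bar D_s,\bar w_s,\bar t_s)=
\begin{cases}
\big(G_sw_{s+1}^\sharp,\ w_s^\sharp,\ t_s^\sharp\big)
 &\text{if $s$ is marked},\\[2pt]
\big(G_s\bar D_{s+1},\ \hat\Pi_sG_s\bar D_{s+1},\ 0\big)
 &\text{otherwise}.
\end{cases}
\]
We claim that for all $s\in I$
\begin{equation}\label{eq:decode}
\|D_s-\bar D_s\|_\infty\le2b,\qquad \|w_s-\bar w_s\|\le6b,\qquad
|t_s-\bar t_s|\le b.
\end{equation}
At a marked date all three errors are at most $b$; for the first we use
$[\,\cdot\,]_\mu\le R\|\cdot\|$. At an unmarked date,
\[
\|D_s-\bar D_s\|_\infty\le[w_{s+1}-\bar D_{s+1}]_\mu
\le\eta_s+\|D_{s+1}-\bar D_{s+1}\|_\infty .
\]
Summing up to the next marked date, or up to $N+1$, gives the first bound. At
an unmarked date we also have $t_s<b$ and $\|\sigma_s\|_s<b$. Since
$w_s-\bar w_s=\hat\Pi_s(w_s-\bar D_s)$,
\[
\|w_s-\bar w_s\|\le\sqrt2\,\|\sigma_s+D_s-\bar D_s\|_s
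\le\sqrt2\,(b+2\sqrt2\,b)\le6b.
\]
This proves \eqref{eq:decode}.

\emph{Step 3: verification of \eqref{eq:hyp}.} The parameter $\vartheta$
consists of a code and of functions $z_s\in\cH$, $s\in I$. Set
\[
h_s^\vartheta=|\bar w_s+z_s-\bar D_s|-\bar t_s .
\]
Under $\pi$ the code is uniform and the $z_s$ have law
$\mathcal{N}(0,\tau^2Id)$, all independently. Given $h\in\cF_n$, choose
$(w_s,t_s)_{s\in I}$ generating it. Under $Q$ the code is that of
$(w_s,t_s)_{s\in I}$, and the $z_s$ are independent with laws
$\mathcal{N}(m_s,\tau^2Id)$, where
\[
m_s=w_s-\bar w_s\quad\text{if }N\le K,\qquad m_s=0\quad\text{if }N>K.
\]
In both cases $\zeta|w_s-\bar w_s-m_s|\le6b\sqrt J$, by \eqref{eq:zeta} and
\eqref{eq:decode}. Hence
\[
\zeta|h_s^\vartheta-h_s|\le\zeta|z_s-m_s|+6b\sqrt J+3b
\le\zeta|z_s-m_s|+a/2,
\]
and \eqref{eq:gauss} yields the second condition in \eqref{eq:hyp}.

The relative entropy $\KL(Q\|\pi)$ is the logarithm of the number of codes plus
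$\sum_s\|m_s\|^2/(2\tau^2)$. This sum vanishes if $N>K$. If $N\le K$, then
$b^2\le3\cdot a/(18\sqrt N)$, so the sum is at most
\[
\frac{144NKb^2\log(2/q)}{a^2}\le\frac{24K\sqrt N\log(2/q)}a .
\]
With \eqref{eq:codes}, this gives the first condition in \eqref{eq:hyp} for
$A=CK\sqrt J\,\ell$.

\emph{Step 4: conclusion.} Apply Lemma \ref{l:mass} with $y=M/(600R^2B)$.
Condition \eqref{eq:M} ensures $M\ge600R^2AL$, so each of the four terms in the
bracket of that lemma is at most $1/(600R^2)$. With conditional probability at
least $1-NLe^{-y}$ we obtain, for all $n$ and all $h\in\cF_n$,
\begin{equation}\label{eq:transfer}
R^2\sum_{s\ge n}\mu(h_s^+)\le24R^2\sum_{s\ge n}\mu_s(h_s^+)+\tfrac12 .
\end{equation}
The total probability of failure is at most $NKe^{-M/(16K)}+NLe^{-y}$. This is
at most $\delta$, because $M/(R^2K)\ge C\ell$.

Now let $\sum_s(\|\sigma_s\|_s+[\sigma_s]_s)\le1/48$, and let $t_s$ attain the
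minimum in $[\sigma_s]_s$. The first condition in \eqref{eq:local} holds for
every $n$, and the second is void for $n=N$. Whenever both hold for some $n$,
\eqref{eq:transfer} gives
\[
\sum_{s\ge n}[\sigma_s]_\mu\le\sum_{s\ge n}\big(t_s+R^2\mu(h_s^+)\big)
\le24\sum_{s\ge n}[\sigma_s]_s+\tfrac12\le1.
\]
This is the second condition for $n-1$. Backward induction down to $n=1$
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
On $\Omega$ the continuous function $\mathcal{L}$ has bounded sublevel sets.
This follows by backward induction from
$\|v_N\|\le\sqrt2\mathcal{L}(\mathbf v)+2\Gamma$ and
$\|v_s\|\le\sqrt2\mathcal{L}(\mathbf v)+2(\Gamma+R\|v_{s+1}\|)$. Hence a
minimiser exists on $\Omega$.

Put $W_N=g$ and $W_n=T_n\hat v_{n+1}$ for $n<N$. Lemma \ref{l:norm} gives
\[
\|W_n-V_n\|_\infty\le[\hat v_{n+1}-V_{n+1}]_\mu
\le[\rho_{n+1}(\hat{\mathbf v})]_\mu+\|W_{n+1}-V_{n+1}\|_\infty .
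\]
The same holds with $\tilde V$ in place of $V$, because
$(W_n-\tilde V_n)(x)=P_n^{\hat u_n(x)}(\hat v_{n+1}-\tilde V_{n+1})(x)$.
Truncation does not increase the distance to $V_n$, so
\begin{equation}\label{eq:err}
\Err\le2\sum_{s=1}^N[\rho_s(\hat{\mathbf v})]_\mu .
\end{equation}

Take $\mathbf v^\circ$ from Lemma \ref{l:approx}. We have
$\rho_N(\mathbf v^\circ)=e_N$, and
$\|\rho_s(\mathbf v^\circ)-e_s\|_\infty\le[e_{s+1}]_\mu$ for $s<N$. Therefore
\[
\sum_s[\rho_s(\mathbf v^\circ)]_\mu\le2Y,\qquad
\mathcal{L}(\mathbf v^\circ)\le3Y.
\]
Define $G_N=0$ and $G_sh=T_s(v_{s+1}^\circ+h)-T_sv_{s+1}^\circ$ for $s<N$. By
Lemma \ref{l:norm} these maps satisfy the hypotheses of Proposition
\ref{p:key}. For $\mathbf w=\hat{\mathbf v}-\mathbf v^\circ$ we have
$\sigma_s=\rho_s(\hat{\mathbf v})-\rho_s(\mathbf v^\circ)$, so on $\Omega$
\[
\sum_s\big(\|\sigma_s\|_s+[\sigma_s]_s\big)
\le\mathcal{L}(\hat{\mathbf v})+\mathcal{L}(\mathbf v^\circ)\le6Y.
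\]
Fix $S>0$. The event constructed in Proposition \ref{p:key} is contained in
$\Omega$. If it occurs and $288Y\le S$, then \eqref{eq:err} gives
$\Err\le2(S+2Y)\le4S$. Thus
\[
\Prob(\Err>z)\le\Prob(1152Y>z)+\delta\qquad\text{for all }z>0,
\]
and also for $z=0$ by monotone limits. The tail bound in \eqref{eq:main}
follows from Lemma \ref{l:approx} and Markov's inequality. Finally,
$\Err\le2\Gamma$ always. Integrating against $2z\,dz$ on $[0,2\Gamma]$ gives
$\E\,\Err^2\le1152^2\,\E Y^2+4\Gamma^2\delta$, which proves the other bound.
\end{proof}

\subsection{Penalised value iteration}

\begin{proof}[Proof of Theorem \ref{th:convex}]
Write $D_s=\hat V_s-V_s$ and $d_s=\|D_s\|_\infty$, so that $d_N=0$. The
function $D_s$ depends only on the training points of dates after $s$.
Condition on these, and let $D=D_s/d_s$, with $D=0$ if $d_s=0$.

We apply Lemma \ref{l:mass} with $I=\{s\}$, the parameters \eqref{eq:par} and
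the family $\{w-\beta D:w\in\cH,\ \|w\|\le1,\ 0\le\beta\le1\}$. For
$\vartheta=(z,\beta')\in\cH\times\mathbb{R}$ let $h^\vartheta=z-\beta'D$. With
$k=\dim\cH+1$, take
\[
\pi=\mathcal{N}\big(0,(\tau^2+2/k)Id\big),\qquad
Q=\mathcal{N}\big((w,\beta),\tau^2Id\big).
\]
Under $Q$, the variable $\zeta(x)(h^\vartheta-h)(x)$ is centred Gaussian with
variance at most $(K+1)\tau^2\le4K\tau^2$. This gives the second condition in
\eqref{eq:hyp}. Using $\|w\|^2+\beta^2\le2$ and $\log(1+x^2)\le x$ for $x\ge0$,
\[
\KL(Q\|\pi)\le\frac k2\log\Big(1+\frac2{k\tau^2}\Big)
\le\frac{\sqrt K}\tau\le\frac{CK\ell}a .
\]
Take $y=M/(600NR^2B)$. Under the condition on $M$, each term in the bracket of
Lemma \ref{l:mass} is at most $1/(600NR^2)$. By homogeneity and a union bound,
with probability at least $1-\delta$ the event $\Omega$ occurs and, for all $s$
and all $w\in\cH$,
\begin{equation}\label{eq:onestep}
R^2\mu\big((w-D_s)^+\big)\le24R^2\mu_s\big((w-D_s)^+\big)
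+\frac{\|w\|+d_s}{2N}.
\end{equation}
We work on this event. Fix $s,x,u$, write $Ph=P_{s-1}^uh(x)$, and let $t$
attain the minimum in $[e_s]_s$. With $\gamma_s=3d_s/N+26Y_s$, we claim that
\begin{equation}\label{eq:sandwich}
PV_s-d_s-\gamma_s\le\mathcal{C}_{s-1}(x,u)\le P\hat V_s+\gamma_s .
\end{equation}

For the lower bound choose $v=v_s^\circ-d_s-t$. Then
$h=v-\hat V_s=e_s-t-(d_s+D_s)$ satisfies $h^+\le(|e_s|-t)^+$ and
$\|h\|_s\le2Y_s+3d_s$. Also $Pv\ge PV_s-[e_s]_\mu-d_s-t$. Together these give
$Pv-p_s(h)\ge PV_s-d_s-\gamma_s$.

For the upper bound let $v\in\cH$ be arbitrary, and put $h=v-\hat V_s$ and
$w=v-v_s^\circ-t$. Since $w-D_s=h-e_s-t$,
\[
(w-D_s)^+\le h^++(|e_s|-t)^+,\qquad
\|w\|\le\sqrt2\|w\|_s\le2\big(\|h\|_s+d_s+Y_s\big).
\]
Assumption \ref{a:density} and \eqref{eq:onestep} now yield
\[
Ph\le R^2\mu\big((w-D_s)^+\big)+[e_s]_\mu+t\le p_s(h)+\gamma_s ,
\]
which proves \eqref{eq:sandwich}.

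It follows that $d_{s-1}\le(1+3/N)d_s+26Y_s$. Hence $\max_sd_s\le26e^3Y$ and
$\sum_s\gamma_s\le CY$. Next use the upper bound in \eqref{eq:sandwich} at
$u=\hat u_{s-1}(x)$. Backward induction gives
$\hat V_n\le\tilde V_n+\sum_{s>n}\gamma_s$; truncation preserves this
inequality because $\tilde V_n\ge-\Gamma$. Thus
$0\le V_n-\tilde V_n\le d_n+\sum_s\gamma_s$, and $\Err\le CY$ on our event.
Elsewhere $\Err\le2\Gamma$. Lemma \ref{l:approx} gives \eqref{eq:main}.
\end{proof}

\section{Examples}\label{s:examples}

The two examples of this section prove Theorem \ref{th:lower}. Their state and
control sets are finite. A \emph{cell} is an absorbing pair of states on which
every basis function is constant. No query reveals which of its two states a
transition leads to.

\subsection{Accumulation of the approximation error}

\begin{proof}[Proof of Theorem \ref{th:lower}(a)]
Take two cells $\{(i,+),(i,-)\}$, $i=1,2$, whose states have mass $R^{-2}$
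each, and a state $o$ carrying the remaining mass. The basis consists of the
constant and the indicators of the two cells. The running and terminal rewards
are $\pm\Delta/2$ at $(i,\pm)$ and zero at $o$. From $o$, the control
$i\in\{1,2\}$ leads to cell $i$. For a hidden sign $\theta$, every transition
into or within cell $1$ ends at $(1,\theta)$, and every transition into or
within cell $2$ ends at $(2,-\theta)$.

The densities are at most $R^2$. On each cell $V_n$ equals a constant
$\pm\Delta/2$, so $\epsilon_K^\infty\le\Delta/2$ and $\epsilon_K\le\Delta/R$.
No answer to a query depends on $\theta$. However, the two possible values of
$V_0(1,+)$ differ by $N\Delta$, and each control at $o$ at time $0$ loses
$N\Delta$ for one of the signs. Averaging over $\theta$ proves both bounds.
\end{proof}

\subsection{Searching for hidden prizes}

In this example the approximation error first accumulates in cells, where it
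stores the positions of some prizes. Nearly orthogonal features then allow each
prize to be much larger than the stored values, and yet visible at one state
only. Such features are a familiar device in lower bounds; see Du et al.\
(2020) and Weisz, Amortila and Szepesv\'ari (2021).

\begin{proof}[Proof of Theorem \ref{th:lower}(b)]
Let $m=\lceil16\log(60M)\rceil$. If $N=1$ or $K<12m$, the fraction in (b) is
bounded by an absolute constant, and the previous example suffices. Otherwise
set
\[
n_0=\min\Big\{\Big\lfloor\frac N2\Big\rfloor,
\Big\lfloor\frac K{12m}\Big\rfloor\Big\},\qquad
j=\Big\lfloor\frac K{12mn_0}\Big\rfloor,\qquad
L=4\Big\lceil\frac{8M}j\Big\rceil,
\]
\[
\lambda=(N-n_0)\Delta,\qquad H=\frac{\lambda\sqrt{n_0}}4,\qquad
p=\frac{R^2}{3jL}.
\]
These satisfy
\begin{equation}\label{eq:sizes}
n_0\ge\frac J{24m},\qquad \frac K{24m}\le jn_0\le\frac K{12m},\qquad
32M\le jL\le36M,\qquad jn_0p\le\frac12 .
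\end{equation}
For $y=1,\dots,L$ choose $\chi(y)\in\{\pm1\}^m$ and
$\psi(y)\in\{\pm1\}^{mn_0}$ such that, for $y\ne y'$,
\[
|\chi(y)\cdot\chi(y')|\le m/2,\qquad
|\psi(y)\cdot\psi(y')|\le m\sqrt{n_0}/2 .
\]
Such vectors exist: by Hoeffding's inequality, independent random signs fail
with probability at most $2L^2e^{-m/8}<1$. Put
$\beta(y,y')=H\psi(y)\cdot\psi(y')/(mn_0)$ for $y\ne y'$, and $\beta(y,y)=0$.
Then $|\beta|\le\lambda/8$.

\emph{States and basis.} There is a start state $o$ and an absorbing state
$\dagger$, each of mass $1/6$. There are $j$ \emph{rooms}, with states $(i,y)$,
$i\le j$, $y\le L$, each of mass $1/(3jL)$. Finally there are cells indexed by
$(n,i,k,\pm)$ with $n\le n_0$, $i\le j$, $k\le m$. Each cell has a paying state
and an idle state, both of mass $1/(12mjn_0)\ge R^{-2}$. The space $\cH$ is
spanned by the constant, the indicators of $o$ and of the cells, and the
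coordinates of $\psi$ on each room, extended by zero. Its dimension is at most
$2+3mjn_0\le K$.

\emph{Dynamics and rewards.} The hidden positions $y_{n,i}$, $1\le n\le n_0$,
$i\le j$, are independent and uniform on $\{1,\dots,L\}$. A control
$u\in\{1,\dots,L\}^j$ names one position in each room.
\begin{itemize}
\item A transition into or within the cell $(n,i,k,\theta)$ ends in the paying
state if $\theta=\chi_k(y_{n,i})$, and in the idle state otherwise. Paying
states earn $\Delta$ at each of the dates $n_0+1,\dots,N$.
\item At a date $1\le n\le n_0$, the state $(i,y)$ earns
$\beta(y,u_i)-\lambda+H\ind\{y=y_{n,i}\}$. It then moves to the cell
$(n,i,k,\chi_k(u_i))$ with $k$ uniform. At other dates it moves to $\dagger$.
\item At a date $n<n_0$, the state $o$ moves to each of $(i,u_i)$, $i\le j$,
with probability $p$. Otherwise, and at all later dates, it stays at $o$.
\end{itemize}
All other rewards are zero. Every transition density is at most $R^2$. Moreover
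$\|f\|_\infty\le2N^{3/2}\Delta$ and $\|g\|_\infty=\Delta$, so the stated
$\Gamma$ is admissible.

\emph{The value function.} Consider $(i,y)$ at a date $1\le n\le n_0$. The
continuation value is $\lambda$ if $u_i=y_{n,i}$, and at most $3\lambda/4$
otherwise. As $|\beta|\le\lambda/8$, the choice $u_i=y_{n,i}$ is optimal, and
\[
V_n(i,y)=\beta(y,y_{n,i})+H\ind\{y=y_{n,i}\}
=\frac H{mn_0}\,\psi(y)\cdot\psi(y_{n,i}).
\]
At other dates $V_n$ vanishes on the rooms. It always vanishes at $\dagger$,
and it varies by at most $\Delta$ within a cell. Hence
$\epsilon_K^\infty\le\Delta$.

\emph{What a scheme can find.} The only query whose answer depends on $y_{n,i}$
is the one at date $n$ and state $(i,y_{n,i})$. For each pair $(n,i)$, list in
order the positions queried in room $i$ at date $n$, followed by the guess
$\hat u_{n-1}(o)_i$. Fix the randomness of the scheme and all other hidden
positions. Up to and including its first occurrence of $y_{n,i}$, the list
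agrees with a sequence that does not depend on $y_{n,i}$. So $y_{n,i}$ is among
the first $L/4$ entries with probability at most $1/4$. The $j$ lists of date
$n$ have total length at most $M+j\le2M$, so at most $8M/L\le j/4$ of them are
longer than $L/4$. The expected number of wrong guesses for date $n$ is
therefore at least $j/2$.

\emph{The loss.} The difference $V_0(o)-\tilde V_0(o)$ is the expected sum,
along the controlled path, of the non-negative gaps
$V_n-f(n,\cdot,\hat u_n)-P_n^{\hat u_n}V_{n+1}$. Each wrong guess contributes
at least $p(H-\lambda/8)\ge pH/2$ to the gap at $o$. Whatever the controls, at
each date before $n_0$ the process is still at $o$ with probability at least
$1-jn_0p\ge1/2$. Averaging over the hidden positions, and using
\eqref{eq:sizes} and $\lambda\ge N\Delta/2$, we get
\[
\E\big[V_0(o)-\tilde V_0(o)\big]\ge\frac{jn_0pH}8
\ge c\,\frac Km\cdot\frac{R^2}M\cdot N\Delta\sqrt{\frac Jm}.
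\]
Since $m\le C\log M$, the claim follows.
\end{proof}

\section{Conclusions}\label{s:conclusions}

Under a bounded transition density, the best worst-case error available from
Regress Later information has order $N\min\{R\epsilon_K,\epsilon_K^\infty\}$,
both for the value and for the policy. It is reached, up to an exponentially
small term, with about $R^2K\sqrt{N\wedge K}$ training points per date, and by
convex programming with about $NR^2K$.

Two questions remain open. Our lower bound on the sample size requires
$K\le R^2$ and uses the uniform approximation error. We do not know whether
fewer points suffice for larger bases, or for the bound $CNR\epsilon_K$ alone.
We also do not know whether the sample size \eqref{eq:M} can be attained in
polynomial time.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

B. Adcock (2024). Optimal sampling for least-squares approximation.
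arXiv:2409.02342.

A. Balata and J. Palczewski (2017). Regress-Later Monte Carlo for optimal
control of Markov processes. arXiv:1712.09705.

D. Belomestny and J. Schoenmakers (2022). Primal-dual regression approach for
Markov decision processes with general state and action space.
arXiv:2210.00258.

D. Belomestny, J. Schoenmakers and V. Zorina (2024). Weighted mesh algorithms
for general Markov decision processes: convergence and tractability.
arXiv:2407.00388.

E. Beutner, A. Pelsser and J. Schweizer (2013). Fast convergence of
Regress-Later estimates in least squares Monte Carlo. Preprint.

M. Broadie, P. Glasserman and Z. Ha (2000). Pricing American options by
simulation using a stochastic mesh with optimized weights. In
\emph{Probabilistic Constrained Optimization}, Kluwer.

A. Cohen and G. Migliorati (2017). Optimal weighted least-squares methods.
\emph{SMAI J. Comput. Math.} 3, 181--203.

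V. Desai, V. Farias and C. Moallemi (2012). Approximate dynamic programming via
a smoothed linear program. \emph{Oper. Res.} 60.

S. Du, S. Kakade, R. Wang and L. Yang (2020). Is a good representation
sufficient for sample efficient reinforcement learning? \emph{ICLR}.

P. Glasserman and B. Yu (2004). Simulation for American options: regression now
or regression later? In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2002},
Springer.

J. Hampton and A. Doostan (2015). Coherence motivated sampling and convergence
analysis of least squares polynomial chaos regression. \emph{Comput. Methods
Appl. Mech. Engrg.} 290, 73--97.

J. Langford and J. Shawe-Taylor (2002). PAC-Bayes and margins. \emph{NIPS}.

F. Longstaff and E. Schwartz (2001). Valuing American options by simulation: a
simple least-squares approach. \emph{Rev. Financ. Stud.} 14.

O.-A. Maillard, R. Munos, A. Lazaric and M. Ghavamzadeh (2010). Finite-sample
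analysis of Bellman residual minimization. \emph{ACML}.

D. McAllester (2003). Simplified PAC-Bayesian margin bounds. \emph{COLT}.

R. Munos and C. Szepesv\'ari (2008). Finite-time bounds for fitted value
iteration. \emph{J. Mach. Learn. Res.} 9.

M. Petrik and D. Subramanian (2014). RAAM: the benefits of robustness in
approximating aggregated MDPs in reinforcement learning. \emph{NIPS}.

R. T. Rockafellar and S. Uryasev (2000). Optimization of conditional
value-at-risk. \emph{J. Risk} 2.

J. Rust (1997). Using randomization to break the curse of dimensionality.
\emph{Econometrica} 65.

P. Schweitzer and A. Seidmann (1985). Generalized polynomial approximations in
Markovian decision processes. \emph{J. Math. Anal. Appl.} 110.

R. Shariff and C. Szepesv\'ari (2020). Efficient planning in large MDPs with
weak linear function approximation. arXiv:2007.06184.

J. Tropp (2012). User-friendly tail bounds for sums of random matrices.
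\emph{Found. Comput. Math.} 12.

J. Tsitsiklis and B. Van Roy (1996). Feature-based methods for large scale
dynamic programming. \emph{Mach. Learn.} 22.

J. Tsitsiklis and B. Van Roy (2001). Regression methods for pricing complex
American-style options. \emph{IEEE Trans. Neural Netw.} 12.

G. Weisz, P. Amortila and C. Szepesv\'ari (2021). Exponential lower bounds for
planning in MDPs with linearly-realizable optimal action-value functions.
\emph{ALT}; arXiv:2010.01374.

S. Xi and T. Xie (2026). Closing the horizon gaps in sample-efficient offline
reinforcement learning with function approximation. arXiv:2612.22753.

T. Xie and N. Jiang (2020). $Q^*$ approximation schemes for batch reinforcement
learning: a theoretical comparison. \emph{UAI}.

T. Xie and N. Jiang (2021). Batch value-function approximation with only
realizability. \emph{ICML}.

\endgroup
\end{document}
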